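\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\1}{\mathbf 1}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathsf M}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Strong limit theorems for $U$-statistics indexed by a random walk]{Strong Limit Theorems for $U$-Statistics Indexed by Any Random Walk with Infinite Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random walk $(S_n)$ with iid steps on a countable group, not confined to a finite subgroup, and an independent iid scenery $\xi$. We study $U$-statistics of any order of the observations $\xi(S_i)$, summed over visits to distinct sites. With no further assumption on the walk, we prove Hoeffding's strong law for every integrable kernel. We also show that the bounded law of the iterated logarithm for canonical $U$-statistics, normalized by the number of self-intersections, holds for exactly the same kernels as for independent observations. Under the classical moment conditions we find the limit set for every degree of degeneracy. In particular, the partial sums obey the Hartman--Wintner law in this normalization if and only if the scenery is centered with finite variance.
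\end{abstract}

\maketitle

\section{Introduction}

A random walk in random scenery, as considered by Kesten and Spitzer \cite{KS}, is built from two independent objects. The first is a random walk $S_n=X_1\cdots X_n$ with iid steps in a countable group $\Gamma$, for instance $\Z^d$. The second is a family $(\xi(x))_{x\in\Gamma}$ of iid random variables with law $\mu$ on a Polish space $\Sigma$. Our only assumption on the walk, in force throughout, is
\begin{equation}\label{range}
r_n:=E\,\#\{S_1,\dots,S_n\}\longrightarrow\infty .
\end{equation}
It holds unless the steps lie in a finite subgroup, so on $\Z^d$ it only excludes the walk that never moves. The occupation times and the number of self-intersections are
\[
N_n(x):=\sum_{i=1}^n\1_{\{S_i=x\}},\qquad V_n:=\sum_{x\in\Gamma}N_n(x)^2 .
\]

Let $\Gamma^{(m)}$ be the set of $m$-tuples $\x=(x_1,\dots,x_m)$ of distinct sites. We write $\xi_\x=(\xi(x_1),\dots,\xi(x_m))$, and $b(\x)=b(x_1)\cdots b(x_m)$ for a function $b$ on $\Gamma$. For a symmetric measurable kernel $h:\Sigma^m\to\R$, the $U$-statistic indexed by the walk is
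\[
U_n(h):=\sum_{\x\in\Gamma^{(m)}}N_n(\x)h(\xi_\x)
=\sum_{\substack{1\le i_1,\dots,i_m\le n\\ S_{i_1},\dots,S_{i_m}\text{ distinct}}}h\big(\xi(S_{i_1}),\dots,\xi(S_{i_m})\big).
\]
Terms with coinciding sites involve the values of $h$ on diagonals, and we discuss them separately. The walk $S_n=n$ gives the classical $U$-statistic.

For $g\in L^1(\mu^k)$ and $I\subset\{1,\dots,k\}$, let $\M_Ig$ be the function of $z_I=(z_i)_{i\in I}$ obtained by integrating out the other variables, and let
\[
\pi g(z_1,\dots,z_k):=(\delta_{z_1}-\mu)\otimes\dots\otimes(\delta_{z_k}-\mu)\,g .
\]
The Hoeffding decomposition reads $g=\sum_I\pi\M_Ig$. We call $g$ canonical if it is integrable and $\pi g=g$. For symmetric $h$ we put $h_k:=\pi\M_{\{1,\dots,k\}}h$, so that $h_0=\int h\,d\mu^m$.

For independent observations there is a precise almost sure theory. Hoeffding \cite{Hoe} proved the strong law for integrable kernels, and Gin\'e and Zinn \cite{GZ} proved laws of Marcinkiewicz type. The compact law of the iterated logarithm for canonical kernels in $L^2$ is due to Dehling \cite{Deh} and to Arcones and Gin\'e \cite{AG}. Square integrability is not necessary for the bounded law when $m\ge2$. The exact condition was found by Gin\'e, Kwapie\'n, Lata{\l}a and Zinn \cite{GKLZ} for $m=2$ and by Adamczak and Lata{\l}a \cite{AL} for all $m$.

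Along a random walk, most work concerns convergence in distribution, see Cabus and Guillotin-Plantard \cite{CG}, Guillotin-Plantard and Ladret \cite{GL}, and Franke, P\`ene and Wendler \cite{FPW,FPW2}. A strong law for one-dimensional walks is derived in \cite{GL} from the ergodic theorem of Aaronson et al.\ \cite{Aar}. That theorem needs more than integrability of the kernel, and Hoeffding's law is false for general stationary ergodic sequences \cite{Aar,DGV}. Laws of the iterated logarithm for partial sums were obtained by Lewis \cite{Lew}, from whom we take the idea of a random normalization, and by Khoshnevisan and Lewis \cite{KL}, Cs\'aki, K\"onig and Shi \cite{CKS} and Zhang \cite{Zha}. The result closest to ours is Theorem 2 of \cite{FPW}, a law of the iterated logarithm for non-degenerate kernels of order two on $\Z$. It requires moments of order greater than $2$ for the steps and for $h_1$, and greater than $4/3$ for $h$. We know of no earlier law of the iterated logarithm for degenerate kernels in this model.

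We show that the classical theorems listed above hold along every walk satisfying \eqref{range}, under the same conditions on the kernel as for independent observations. The obstacle is that the weights $N_n(x)$ of old sites keep changing. This destroys the martingale and reverse martingale structure of $U$-statistics. General maximal inequalities, such as those used in \cite{FPW}, lose factors which must be paid for with extra moments.

We cut time into periods during which $r_n$ doubles. For each site, $N_n(x)/n$ is an ergodic average on an infinite measure space. The variational ergodic theorem of Bourgain \cite{Bou} and of Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW} therefore controls the variation of all the weights over a period, however long the period is. Chaining turns this into a maximal inequality without logarithmic loss. Our truncations of the kernel are adapted from the independent case \cite{GZ,LZ,GKLZ,AL}.

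\section{Main Results}

We begin with the strong law.

\begin{theo}\label{theo1}
Assume \eqref{range}.
\begin{itemize}
\item[(a)] If $h\in L^1(\mu^m)$, then $n^{-m}U_n(h)\to\int h\,d\mu^m$ almost surely.
\item[(b)] If $h\in L^p(\mu^m)$ is canonical and $1<p<2$, then $n^{-m}U_n(h)=o(r_n^{m/p-m})$ almost surely.
\end{itemize}
\end{theo}

By truncation, the limit in (a) is infinite if $h\ge0$ is not integrable. Part (a) remains true with the terms with coinciding sites included, provided that all kernels obtained from $h$ by identifying variables are integrable.

To state the second theorem, put $\LL u:=\log\log\max(u,e^e)$. For a partition $\J$ of $\{1,\dots,m\}$ into $|\J|$ blocks, define as in \cite{AL}
\[
\|h\|_{\J,u}:=\sup\Big\{\int h(\z)\prod_{J\in\J}f_J(z_J)\,d\mu^m(\z):\ \|f_J\|_2\le1,\ \|f_J\|_\infty\le u\Big\},
\]
and let
\[
D(h):=\max_\J\ \limsup_{u\to\infty}\frac{\|h\|_{\J,u}}{(\LL u)^{(m-|\J|)/2}} .
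\]
Then $D(h)\le\|h\|_2$, with equality for $m=1$.

\begin{theo}\label{theo2}
Assume \eqref{range}, and let $h$ be symmetric and measurable. Then
\begin{equation}\label{blil}
\limsup_{n\to\infty}\frac{|U_n(h)|}{(V_n\LL r_n)^{m/2}}<\infty\quad\text{almost surely}
\end{equation}
if and only if $h$ is canonical and $D(h)<\infty$. In that case the upper limit is at most $C_mD(h)$, where $C_m$ depends only on $m$.
\end{theo}

The condition does not involve the walk. So if \eqref{blil} holds for one walk satisfying \eqref{range}, it holds for all of them, on all groups. The case $S_n=n$ is the theorem of Adamczak and Lata{\l}a, which we use in the proof of necessity.

On $\Z^d$ we have $P(S_n=0)=O(n^{-1/2})$, hence $r_n\ge n^2/EV_n\ge c\sqrt n$, and $\LL r_n$ can be replaced by $\log\log n$. On locally finite groups $r_n$ may grow arbitrarily slowly.

Under moment conditions we obtain the exact limit set.

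\begin{theo}\label{theo3}
Assume \eqref{range}. Let $h\in L^1(\mu^m)$ be symmetric and $1\le d\le m$. Suppose that $h_k=0$ for $0\le k<d$ and that $h_k\in L^{2k/(2k-d)}(\mu^k)$ for $d\le k\le m$. Then almost surely the sequence
\[
\frac{U_n(h)}{\binom md\,n^{m-d}\,(2V_n\LL r_n)^{d/2}}
\]
is bounded, and its set of limit points is
\[
\mathcal C(h_d):=\big\{\langle h_d,f^{\otimes d}\rangle:\ \|f\|_{L^2(\mu)}\le1\big\}.
\]
\end{theo}

For $m=1$, Theorems \ref{theo2} and \ref{theo3} give the Hartman--Wintner law and its converse. If $f$ is centered and square integrable, then
\[
\limsup_{n\to\infty}\frac{|\sum_{i\le n}f(\xi(S_i))|}{\sqrt{2V_n\LL r_n}}=\|f\|_2\quad\text{almost surely},
\]
and for no other $f$ is this upper limit almost surely finite. For the statistic of \cite{FPW}, which includes the diagonal, we obtain the following.

\begin{coro}\label{cor1}
Assume \eqref{range}. Let $h\in L^{4/3}(\mu^2)$ be symmetric and centered, with $\int|h(z,z)|\,d\mu(z)<\infty$, and let $\mathcal U_n:=\sum_{1\le i<k\le n}h(\xi(S_i),\xi(S_k))$. If $h_1\in L^2$, then
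\[
\limsup_{n\to\infty}\frac{\pm\,\mathcal U_n}{n\sqrt{2V_n\LL r_n}}=\|h_1\|_2\quad\text{almost surely}.
\]
If $h_1=0$ and $h\in L^2$, then $\mathcal U_n/(V_n\LL r_n)$ is almost surely bounded with limit set $\mathcal C(h)$.
\end{coro}

The normalization can often be made deterministic. For transient walks on $\Z^d$, $V_n/n$ converges almost surely to a constant \cite{KS}. The same holds for $V_n/(n\log n)$ for centered planar walks with finite nonsingular covariance \cite{Cer}. When $V_n$ fluctuates, the problem reduces to partial sums of bounded sceneries.

\begin{coro}\label{cor2}
Let $b_n>0$ be deterministic with $V_n\LL r_n=O(b_n^2)$ almost surely. Suppose that $\limsup_nb_n^{-1}\sum_{i\le n}f(\xi(S_i))=\|f\|_2$ almost surely for every bounded centered $f$. Then, under the assumptions of Theorem \ref{theo3},
\[
\limsup_{n\to\infty}\frac{U_n(h)}{\binom md\,n^{m-d}\,b_n^d}=\max\mathcal C(h_d)\quad\text{almost surely}.
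\]
\end{coro}

For the simple random walk on $\Z$, both hypotheses hold with $b_n$ a constant multiple of $(n\log\log n)^{3/4}$. This follows from \cite{CKS} and from Kesten's bound $\max_xN_n(x)=O(\sqrt{n\log\log n})$, see \cite{Kes}.

\section{Auxiliary Results}

We write $\bP$ and $\bE$ for probability and expectation given the walk. Constants $C$ depend only on the order of the kernel, unless indicated otherwise. The symbol $K_j$ stands for random variables $K_j\ge1$, functions of the walk, such that $\sup_jEK_j^k<\infty$ for every $k$. They may change from line to line. Almost surely, $K_j\le j$ for large $j$. Moreover, for deterministic $s_j\ge0$,
\begin{equation}\label{sum}
\sum_js_j<\infty\quad\Longrightarrow\quad\sum_jK_js_j<\infty\ \text{ almost surely}.
\end{equation}
We use \eqref{sum} together with the Borel--Cantelli lemma for $\bP$.

For a real sequence $f=(f_n)_{n\in T}$ on an interval $T$ of integers, let
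\[
[f]:=\sup_{t_0<t_1<\cdots}\Big(\sum_k|f_{t_{k+1}}-f_{t_k}|^3\Big)^{1/3},\qquad \|f\|_v:=\sup_n|f_n|+[f].
\]
We have $\|fg\|_v\le\|f\|_v\|g\|_v$. Let $f(x)$ be a family of such sequences on a finite interval $T$, with $\sum_x[f(x)]^2\le\Theta^2$. If intervals $Q\subset T$ overlap at most in their endpoints, the triangle inequality in $\ell^{3/2}$ gives
\begin{equation}\label{mink}
\sum_Q\Big(\sum_x(\osc_Qf(x))^2\Big)^{3/2}\le\Theta^3 ,
\end{equation}
where $\osc_Q=\max_Q-\min_Q$. Consequently, for every $\varepsilon>0$,
\begin{equation}\label{part}
T\text{ splits into at most }1+(\Theta/\varepsilon)^3\text{ intervals $Q$ with }\sum_x(\osc_Qf(x))^2\le\varepsilon^2 .
\end{equation}
Indeed, choose maximal such intervals from left to right, extend each but the last by one point, and apply \eqref{mink}.

Since $r_1=1$ and $0\le r_{n+1}-r_n\le1$, the periods
\[
T_j:=\{n:2^j\le r_n<2^{j+1}\}
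\]
are finite nonempty intervals. Let $n_j:=\min T_j$, and let $A_j$ be the set of sites visited at the times $1,\dots,\max T_j$. Uniformly on $T_j$ we have $\LL r_n\sim\log j$. Put
\[
p_n:=N_n/n,\qquad a_n:=N_n/\sqrt{V_n}=p_n/\|p_n\|_2,
\]
and
\[
v_j(x):=\|(p_n(x))_{n\in T_j}\|_v,\qquad u_j(x):=\|(a_n(x))_{n\in T_j}\|_v .
\]
The first proposition says that during $T_j$ the weights, and even their variations, are comparable to uniform weights on $2^j$ sites.

\begin{prop}\label{walk}
We have $|A_j|\le K_j2^j$ and, for $s=1,2,4$,
\begin{equation}\label{weights}
\sum_xv_j(x)^s\le K_j2^{j(1-s)},\qquad\sum_xu_j(x)^s\le K_j2^{j(1-s/2)} .
\end{equation}
The set $H_j:=\{x:\max_{n\in T_j}a_n(x)>2^{-j/2}\log^3j\}$ almost surely satisfies $|H_j|\le2^jj^{-4}$ for large $j$.
\end{prop}

\begin{proof}
Let $e$ be the unit of $\Gamma$, $S_0=e$, and $G_n:=\sum_{i=0}^{n-1}P(S_i=e)$. A site first visited by time $n$ receives on average $G_n$ visits during the $n$ times starting with its first visit. Hence $r_nG_n\le2n$.

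By the Markov property, the number $\nu$ of visits of $S_0,\dots,S_{n-1}$ to $e$ satisfies $E\nu^s\le s!\,G_n^s$ for $s\in\N$. The same holds for the walk with steps $X_i^{-1}$, which has the same return probabilities. Counting the visits to $S_i$ after and before time $i$, we get $EN_n(S_i)^s\le s!\,(2G_n)^s$. Therefore
\begin{equation}\label{mom}
E\sum_xp_n(x)^{s+1}=\frac1n\sum_{i=1}^nE\,p_n(S_i)^s\le s!\,(4/r_n)^s .
\end{equation}
By the strong Markov property, $R_n:=\#\{S_1,\dots,S_n\}$ satisfies $P(R_n\ge a+b)\le P(R_n\ge a)P(R_n\ge b)$ for $a,b\in\N$. As $E|A_j|\le2^{j+1}$, this gives
\begin{equation}\label{tail}
P(|A_j|\ge k2^{j+2})\le2^{-k},\qquad k\in\N,
\end{equation}
and the first claim follows.

Let $\Omega=\Gamma^\N$ be the space of step sequences, with shift $\theta$. Equip $\Omega\times\Gamma$ with the product of $P$ and counting measure. This measure is preserved by $\vartheta(\omega,x):=(\theta\omega,X_1(\omega)^{-1}x)$. Put $N=n_j$ and regard $p_N$ as a function on $\Omega\times\Gamma$. Then
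\[
F_k:=p_N\circ\vartheta^{kN}=\frac1N\#\{kN<i\le(k+1)N:S_i=x\},\qquad p_{kN}=\frac1k\sum_{i<k}F_i .
\]
The variational ergodic theorem, in the form of \cite[Theorem 3.1]{LX}, says that for $1<s<\infty$ and any positive contraction of an $L^s$ space, the $\|\cdot\|_v$-norm of the sequence of ergodic averages of $F$ has $L^s$-norm at most $C_s\|F\|_{L^s}$. The constant depends only on $s$. Thus
\[
\big\|\,\|(p_{kN})_{k\ge1}\|_v\big\|_{L^s}\le C_s\|p_N\|_{L^s}.
\]
For the intermediate times, use $p_{n+1}-p_n=(\1_{\{S_{n+1}=x\}}-p_n)/(n+1)$. It shows that the total variation of $p_n$ over $kN\le n\le(k+1)N$ is at most $w_k:=(F_k+2p_{(k+1)N})/k$. Hence the sequence $(p_n-p_{\lfloor n/N\rfloor N})_{n\ge N}$ has $\|\cdot\|_v$-norm at most $C(\sum_kw_k^3)^{1/3}$. For $s\ge3$, the $L^s$-norm of the latter is at most $C(\sum_k\|w_k\|_{L^s}^3)^{1/3}\le C\|p_N\|_{L^s}$.

Together with \eqref{mom}, this shows that $Z_s:=2^{-j}\sum_{x\in A_j}(2^jv_j(x))^s$ has expectation bounded in $j$, for every integer $s\ge3$. Put $Z_0:=2^{-j}|A_j|$. H\"older's inequality gives $Z_4^k\le Z_0^{k-1/2}Z_{8k}^{1/2}$, so $(EZ_4^k)^2\le EZ_0^{2k-1}\,EZ_{8k}$ is bounded in $j$. Since $Z_1,Z_2\le Z_0+Z_4$, the bounds for $v_j$ follow.

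On $T_j$ we have $\|p_n\|_2^{-2}\le|A_j|$. By \eqref{mink}, the sequence $1/\|p_n\|_2$ therefore has $\|\cdot\|_v$-norm at most $|A_j|^{1/2}+|A_j|\,\|v_j\|_2\le K_j2^{j/2}$. Hence $u_j\le K_j2^{j/2}v_j$, which completes \eqref{weights}.

Finally, for $s\ge2$ the maximal ergodic inequality gives
\[
\big\|\sup_{n\ge N}p_n\big\|_{L^s}\le2\big\|\sup_kp_{kN}\big\|_{L^s}\le4\|p_N\|_{L^s}.
\]
Taking $s=\lceil\log j\rceil$ and using \eqref{mom}, we find for large $j$
\[
E\,\#\Big\{x:\sup_{n\ge N}p_n(x)>2^{-j}\log^2j\Big\}\le2^j\Big(\frac{16s}{\log^2j}\Big)^s\le2^jj^{-6}.
\]
So almost surely this set eventually has at most $2^jj^{-4}$ elements. By \eqref{tail}, eventually $|A_j|\le2^j\log^2j$, and then the set contains $H_j$.
\end{proof}

We turn to the maximal inequality. Let $\xi^1,\xi^2,\dots$ be independent copies of the scenery, and $\hat\xi_\x:=(\xi^1(x_1),\dots,\xi^k(x_k))$.

\begin{prop}\label{max}
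Let $T$ be a finite interval, let $c_n$, $n\in T$, be deterministic finitely supported functions on $\Gamma^{(k)}$, and let $g\in L^1(\mu^k)$. Put $Y_n:=\sum_\x c_n(\x)\pi g(\xi_\x)$ and
\[
\sigma^2:=\max_{n\in T}\sum_\x c_n(\x)^2g(\hat\xi_\x)^2,\qquad\Theta^2:=\sum_\x\|c(\x)\|_v^2\,g(\hat\xi_\x)^2 .
\]
Then for all $q\ge1$,
\begin{equation}\label{maxq}
E\max_{n\in T}|Y_n|^q\le(Cq^{k/2})^q\,E[\sigma^{q-1}\Theta].
\end{equation}
In particular, as $\sigma\le\Theta$,
\begin{equation}\label{max12}
E\max_n|Y_n|\le C\|g\|_1\sum_\x\|c(\x)\|_v,\qquad E\max_nY_n^2\le C\|g\|_2^2\sum_\x\|c(\x)\|_v^2 .
\end{equation}
\end{prop}

\begin{proof}
By the decoupling inequality for Banach space valued kernels \cite[Theorem 3.1.1]{dG}, the $L^q$-norm of $\max_n|Y_n|$ is at most $C$ times the same norm with $\hat\xi_\x$ in place of $\xi_\x$. Symmetrizing one coordinate at a time, we get $\|\max_n|Y_n|\|_q\le C\|\max_n|W_n|\|_q$, where
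\[
W_n:=\sum_\x b_n(\x)\,\epsilon^1_{x_1}\cdots\epsilon^k_{x_k},\qquad b_n(\x):=c_n(\x)g(\hat\xi_\x),
\]
and the $\epsilon^i_x$ are independent random signs.

Fix the sceneries, assume $\sigma>0$, and let $s=6q$. By Khinchin's inequality, applied $k$ times, a sum of this form with coefficients $b$ has $L^s$-norm at most $s^{k/2}\|b\|_2$. By \eqref{part}, for $l\ge0$ the set $\{b_n\}\subset\ell^2$ has a $2^{-l}\sigma$-net with at most $2\cdot8^l(\Theta/\sigma)^3$ points. Link each point of the $l$-th net to a nearest point of the preceding net, and the points of the initial net to $0$. Taking norms with respect to the signs only, we obtain
\[
\big\|\max_n|W_n|\big\|_s\le\sum_{l\ge0}\big(2\cdot8^l(\Theta/\sigma)^3\big)^{1/s}s^{k/2}2^{1-l}\sigma\le Cq^{k/2}\sigma(\Theta/\sigma)^{1/q}.
\]
Raise this to the power $q$ and integrate over the sceneries.
\end{proof}

From now on, Proposition \ref{max} is applied conditionally on the walk, with $T=T_j$.

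\begin{prop}\label{slln}
Let $c_n$ be functions on $\Gamma^{(k)}$ which depend only on the walk. Assume that $c_n$ is supported in $A_j^k$ for $n\in T_j$, and that
\[
\sum_\x\|(c_n(\x))_{n\in T_j}\|_v^2\le K_j2^{-jk}.
\]
\begin{itemize}
\item[(a)] If $\sum_\x c_n(\x)\to1$ almost surely and $g\in L^1(\mu^k)$, then $\sum_\x c_n(\x)g(\xi_\x)\to\int g\,d\mu^k$ almost surely.
\item[(b)] If $g\in L^p(\mu^k)$ is canonical and $1<p<2$, then $\sum_\x c_n(\x)g(\xi_\x)=o(r_n^{k/p-k})$ almost surely.
\end{itemize}
\end{prop}

\begin{proof}
(a) Put $\zeta_I:=\M_I|g|$. Let $g^{(j)}$ equal $g$ where $\zeta_I\le2^{j|I|}$ for all $I\ne\emptyset$, and $0$ elsewhere. The $\bP$-probability that $g^{(j)}(\xi_\x)\ne g(\xi_\x)$ for some $\x\in A_j^k\cap\Gamma^{(k)}$ is at most
\[
K_j\sum_{I\ne\emptyset}2^{j|I|}\mu^I(\zeta_I>2^{j|I|}).
\]
This is almost surely summable, since the $\zeta_I$ are integrable. So for $n\in T_j$ we may replace $g$ by $g^{(j)}=\sum_I\pi\M_Ig^{(j)}$.

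The term $I=\emptyset$ converges to $\int g\,d\mu^k$. The term $I\ne\emptyset$ has the weights $c_{n,I}(\x_I):=\sum_{\x_{I^c}}c_n(\x)$, and the Cauchy--Schwarz inequality gives $\sum_{\x_I}\|c_{\cdot,I}(\x_I)\|_v^2\le K_j2^{-j|I|}$. Also $|\M_Ig^{(j)}|\le\zeta_I\1_{\{\zeta_I\le2^{j|I|}\}}$. By \eqref{max12}, the maximum of this term over $T_j$ has conditional second moment at most
\[
K_j2^{-j|I|}\int\zeta_I^2\1_{\{\zeta_I\le2^{j|I|}\}}\,d\mu^I .
\]
This is again almost surely summable.

(b) Write $g=\pi g'+\pi g''$, where $g':=g\1_{\{|g|\le2^{jk/p}\}}$ and $g'':=g-g'$. Note that $\sum_\x\|c(\x)\|_v\le K_j$. Divide the two corresponding maxima over $T_j$ by $2^{j(k/p-k)}$. By \eqref{max12}, the first then has second moment at most $K_j2^{jk(1-2/p)}\|g'\|_2^2$, and the second has expectation at most $K_j2^{jk(1-1/p)}\|g''\|_1$. Without the factors $K_j$, both bounds sum over $j$ to at most $C_p\|g\|_p^p$.
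\end{proof}

The next proposition is the main step. It uses the moment inequality of Adamczak \cite[Theorem 6]{Ada}. For finitely many bounded canonical kernels $g_\x$ and $q\ge2$, that inequality implies
\[
\Big\|\sum_\x g_\x(\hat\xi_\x)\Big\|_q\le C\sum_\J q^{|\J|/2}\|(g_\x)\|_\J+Cq^m\max_{I\ne\emptyset}\max_{\x_I}\Big\|\sum_{\x_{I^c}}\M_I(g_\x^2)\Big\|_\infty^{1/2}.
\]
Here $\|(g_\x)\|_\J$ is the supremum of $\sum_\x\langle g_\x,\prod_{J\in\J}f_{J,\x_J}\rangle$ over all families with $\sum_{\x_J}\|f_{J,\x_J}\|_2^2\le1$ for each $J$.

Take $g_\x=a(\x)\pi g$ for $\x\in\Gamma^{(m)}$, where $g$ is bounded, $a\ge0$ and $\|a\|_2\le1$. The Cauchy--Schwarz inequality in each block gives $\|(g_\x)\|_\J\le\|\pi g\|_{\J,\infty}$. This is at most $\|g\|_{\J,\infty}$, because $\pi$ is a tensor product of orthogonal projections. Jensen's inequality gives $\|\M_I((\pi g)^2)\|_\infty\le4^m\|\M_I(g^2)\|_\infty$. After decoupling, we arrive at
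\begin{equation}\label{ada}
\Big\|\sum_{\x\in\Gamma^{(m)}}a(\x)\pi g(\xi_\x)\Big\|_q\le C\sum_\J q^{|\J|/2}\|g\|_{\J,\infty}+Cq^m\max_{I\ne\emptyset}\|a\|_\infty^{|I|}\|\M_I(g^2)\|_\infty^{1/2}.
\end{equation}

\begin{prop}\label{upper}
If $h$ is canonical, then almost surely
\[
\limsup_{n\to\infty}\frac{|U_n(h)|}{(V_n\LL r_n)^{m/2}}\le C_mD(h).
\]
\end{prop}

\begin{proof}
By homogeneity it suffices to bound the upper limit by $C$ when $D(h)<1$. Throughout, $j$ is large, and
\[
r:=2^j,\qquad\Lambda:=\log j,\qquad t:=\Lambda^{m/2},\qquad Y_n(g):=\sum_{\x\in\Gamma^{(m)}}a_n(\x)\pi g(\xi_\x).
\]
We must show that eventually $\max_{T_j}|Y_n(h)|\le Ct$.

\emph{Step 1: splitting the kernel.} For large $u$ we have
\begin{equation}\label{trunc}
\|h\1_{\{|h|\le u\}}\|_2^2\le(\LL u)^{m-1}.
\end{equation}
Indeed, if the left side exceeds $1$, use the normalized function $h\1_{\{|h|\le u\}}$ as test function for the partition with one block. Summing over the sets $\{2^i\le\LL|h|<2^{i+1}\}$, we see that
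\[
\phi:=h^2/(\LL|h|)^{m-1/2}
\]
is integrable. Let $\tau(\z)$ be the least integer $i\ge0$ such that $\M_I\phi(z_I)\le2^{i|I|}$ for all $I\ne\emptyset$. For large $i$,
\begin{equation}\label{hphi}
|h|\le2^{im}\quad\text{and}\quad h^2\le C(\log i)^{m-1/2}\phi\qquad\text{on }\{\tau\le i\}.
\end{equation}
Put $B_{I,i}:=\{z_I:\M_I\phi(z_I)>2^{(i-1)|I|}\}$. The numbers
\[
e_i:=\int_{\{\tau=i\}}\phi\,d\mu^m+\sum_{I\ne\emptyset}2^{i|I|}\mu^I(B_{I,i})
\]
are summable. The set $\{\tau=i\}$ is covered by the sets $\{z_I\in B_{I,i}\}$. So we can write $h\1_{\{\tau=i\}}=\sum_{I\ne\emptyset}h_{I,i}$, where $h_{I,i}$ vanishes unless $z_I\in B_{I,i}$ and $\|h_{I,i}\|_2^2\le C(\log i)^me_i$.

With $w:=\sqrt\Lambda$, split $h$ into
\[
h^-:=h\1_{\{\tau\le j-w\}},\qquad h^\circ:=h\1_{\{j-w<\tau\le j+w\}},\qquad h^+:=h\1_{\{\tau>j+w\}}.
\]
If $i>j+w$, then $\log i\le2(i-j)^2$. Hence
\[
\beta_j:=\sum_{i>j+w}\sum_{I\ne\emptyset}r^{|I|/2}\mu^I(B_{I,i})^{1/2}\|h_{I,i}\|_2\le C\sum_{i>j}2^{-(i-j)/4}e_i ,
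\]
so $\sum_j\beta_j<\infty$. By \eqref{hphi},
\[
\gamma_j:=\|h^\circ\|_2^2/t^2\le C\Lambda^{-1/2}\sum_{|i-j|\le w}e_i .
\]
Each $i$ occurs for $O(\sqrt{\log i})$ values of $j$, all with $\log j\asymp\log i$, so $\sum_j\gamma_j<\infty$. Finally, \eqref{trunc} and \eqref{hphi} give
\begin{equation}\label{small}
\|h^-\|_2^2+\|h^\circ\|_2^2\le2\Lambda^{m-1},\qquad\M_I\big((h^-)^2\big)\le\delta r^{|I|}\quad(I\ne\emptyset),
\end{equation}
where $\delta:=C\Lambda^m2^{-w}$ tends to zero faster than any power of $\Lambda$.

\emph{Step 2: the parts $h^+$ and $h^\circ$.} Apply \eqref{maxq} with $q=1$ to $h_{I,i}$. In $\Theta$, take the sum over $\x_I$ out of the square root, and apply Jensen's inequality to the variables outside $I$. By \eqref{weights},
\begin{align*}
\bE\max_{T_j}|Y_n(h_{I,i})|&\le C\|u_j\|_1^{|I|}\|u_j\|_2^{m-|I|}\int\big(\M_I(h_{I,i}^2)\big)^{1/2}d\mu^I\\
&\le K_jr^{|I|/2}\mu^I(B_{I,i})^{1/2}\|h_{I,i}\|_2 ,
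\end{align*}
with $K_j$ not depending on $i$. Thus $\bE\max_{T_j}|Y_n(h^+)|\le K_j\beta_j$. By \eqref{max12}, we also have $\bE\max_{T_j}Y_n(h^\circ)^2\le K_j\gamma_jt^2$. Both maxima are therefore $o(t)$ almost surely.

\emph{Step 3: the norms of $h^-$.} We claim that for every partition $\J$,
\begin{equation}\label{norms}
\|h^-\|_{\J,\infty}\le2\Lambda^{(m-|\J|)/2}+\|h^\circ\|_2 .
\end{equation}
Let $\|f_J\|_2\le1$ for $J\in\J$. For $\emptyset\ne I\subset J$, the set $O_I:=\{z_I:\M_I(f_J^2)>r^{|I|}\}$ has measure at most $r^{-|I|}$. Let $f_J'$ equal $f_J$ where $z_I\notin O_I$ for all such $I$, and $0$ elsewhere. Put $f:=\prod_Jf_J$ and $f':=\prod_Jf'_J$. By \eqref{small},
\[
|\langle h^-,f-f'\rangle|\le\sum_I\|h^-\1_{\{z_I\in O_I\}}\|_2\le2^m\sqrt\delta .
\]
For every $I\subset\{1,\dots,m\}$ we have $\M_I(f'^2)\le r^{|I|}$. So the Cauchy--Schwarz inequality gives $|\langle h^+,f'\rangle|\le\beta_j$. Also $|\langle h^\circ,f'\rangle|\le\|h^\circ\|_2$. Since $|f_J'|\le r^{m/2}$,
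\[
|\langle h,f'\rangle|\le\|h\|_{\J,r^{m/2}}\le(1+o(1))\Lambda^{(m-|\J|)/2}.
\]
As $h^-=h-h^\circ-h^+$, these bounds prove \eqref{norms}.

\emph{Step 4: reduction to few times.} Let $\tilde a_n:=a_n\1_{H_j^c}$, and let $\tilde Y_n$ be $Y_n(h^-)$ with $\tilde a_n$ in place of $a_n$. Then $\|\tilde a_n\|_\infty\le\Lambda^3r^{-1/2}$. By Proposition \ref{walk}, eventually $\sum_{x\in H_j}u_j(x)^2\le|H_j|^{1/2}\|u_j\|_4^2\le K_jj^{-2}$. So \eqref{max12} gives
\[
\bE\max_{T_j}|Y_n(h^-)-\tilde Y_n|^2\le K_j\Lambda^{m-1}j^{-2},
\]
and it suffices to bound $\tilde Y_n$.

Apply \eqref{part} to $(\tilde a_n)$ with $\varepsilon=\Lambda^{-m}$. This splits $T_j$ into at most $K_j\Lambda^{3m}$ intervals $Q$. Let $n'$ be the first point of the interval containing $n$. For one interval $Q$, put $a^*(x):=\max_{n\in Q}\tilde a_n(x)$, and let $o_Q(\x)$ be the oscillation of the product $\tilde a_n(\x)$ over $Q$. Then
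\[
\|a^*\|_2\le2,\qquad o_Q(\x)\le a^*(\x),\qquad\|o_Q\|_2\le m2^{m-1}\varepsilon .
\]

Let $q:=\lceil\Lambda\rceil$ and $W_Q:=\sum_\x o_Q(\x)^2h^-(\hat\xi_\x)^2$. We claim that $\bE W_Q^{k+1}\le\bE W_Q^k$ for $0\le k\le q$. Expand $W_Q^{k+1}$ and fix the first $k$ tuples. For the last tuple $\x$, let $I$ be the set of coordinates $i$ such that $x_i$ is the $i$-th entry of one of the first $k$ tuples. Given $I$, there are at most $k^{|I|}$ choices of $\x_I$. The variables $\xi^i(x_i)$, $i\notin I$, occur only in the last factor and can be integrated out. By \eqref{small}, the sum over $\x$ contributes a factor of at most
\[
\|o_Q\|_2^2\|h^-\|_2^2+\sum_{I\ne\emptyset}q^{|I|}(\Lambda^6/r)^{|I|}\,4^m\,\delta r^{|I|}\le C\Lambda^{-m-1}+C\Lambda^{7m}\delta\le1 .
\]
This proves the claim, and so $\bE W_Q^{q-1}\le1$.

Now apply \eqref{maxq} with $g=h^-$ and $c_n(\x)=\tilde a_n(\x)-\tilde a_{n'}(\x)$. We have $\sigma^2\le\max_QW_Q$ and $\|c(\x)\|_v\le2u_j(\x)$. Hence
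\[
\bE[\sigma^{q-1}\Theta]\le\Big(\sum_Q\bE W_Q^{q-1}\Big)^{1/2}(\bE\Theta^2)^{1/2}\le K_j\Lambda^{2m}.
\]
For a suitable $C$, Markov's inequality yields
\[
\bP\Big(\max_{T_j}|\tilde Y_n-\tilde Y_{n'}|>Ct\Big)\le K_j\Lambda^{2m}j^{-2}.
\]

\emph{Step 5: the remaining times.} This time take $q:=\min(\Lambda,\gamma_j^{-1/m})$. By \eqref{small}, $q\ge(\Lambda/2)^{1/m}$. Since $q^{m/2}\|h^\circ\|_2\le t$, the bounds \eqref{ada}, \eqref{small} and \eqref{norms} give
\[
(\bE|\tilde Y_n|^q)^{1/q}\le Ct+C\Lambda^{4m}\sqrt\delta\le C't .
\]
A union bound over the points $n'$ shows that
\[
\bP\Big(\max_{T_j}|\tilde Y_{n'}|>e^3C't\Big)\le K_j\Lambda^{3m}e^{-3q}\le K_je^{-2q}\le K_j(j^{-2}+\gamma_j).
\]
The bounds of Steps 4 and 5 are almost surely summable by \eqref{sum}, which completes the proof.
\end{proof}

The exact constants come from bounded sceneries.

\begin{prop}\label{ball}
Let $f=(f_1,\dots,f_s)$ have bounded, centered, orthonormal components. Then almost surely
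\[
Z_n:=(2\LL r_n)^{-1/2}\sum_xa_n(x)f(\xi(x))
\]
is bounded, and its limit set is the closed unit ball of $\R^s$.
\end{prop}

\begin{proof}
Here constants may depend on $f$, and $\Lambda=\log j$. For $n\in T_j$, \eqref{weights} gives $\|a_n\|_\infty\le K_j2^{-j/4}$. So, by Taylor's formula, uniformly in $B\subset\Gamma$, $n\in T_j$ and $|\lambda|\le C\sqrt\Lambda$,
\begin{equation}\label{mgf}
\log\bE\exp\Big\langle\lambda,\sum_{x\in B}a_n(x)f(\xi(x))\Big\rangle=\frac{|\lambda|^2}2\sum_{x\in B}a_n(x)^2+o(1).
\end{equation}

Let $y$ be a unit vector and $0<\eta<1$. Apply \eqref{part} to $(a_n)$ with $\varepsilon=1/\Lambda$, and define $n'$ as before. By \eqref{maxq} with $q=\Lambda$, $\sigma\le C/\Lambda$ and $\Theta\le K_j$,
\[
\bP\Big(\max_{T_j}|\langle y,Z_n-Z_{n'}\rangle|>\eta,\ \max_{T_j}|\langle y,Z_{n'}\rangle|\le2\Big)\le K_j\Lambda j^{-2}
\]
for large $j$, where we also used $\LL r_n\sim\LL r_{n'}$. By \eqref{mgf} and a union bound,
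\[
\bP\Big(\max_{T_j}|\langle y,Z_{n'}\rangle|>1+\eta\Big)\le K_j\Lambda^3j^{-1-\eta}.
\]
Using countably many $y$ and $\eta$, we get $\limsup|Z_n|\le1$.

Now let $|y|<1$, choose $\eta>0$ with $(1+\eta)|y|^2<1$, and put $j_k:=\lfloor k^{1+\eta}\rfloor$. Consider $j=j_k$ and $n=n_j$. By Proposition \ref{walk},
\[
\sum_{x\in A_{j_{k-1}}}a_n(x)^2\le|A_{j_{k-1}}|^{1/2}\|u_j\|_4^2\le K_{j_{k-1}}K_j\,2^{-(j_k-j_{k-1})/2}.
\]
Almost surely this tends to zero faster than any power of $k$. Hence the contribution of these sites to $Z_n$ tends to zero almost surely. The sums
\[
W_k:=\sum_{x\in A_{j_k}\setminus A_{j_{k-1}}}a_n(x)f(\xi(x))
\]
are independent under $\bP$. Let $\lambda:=\sqrt{2\Lambda}\,y$, and tilt $\bP$ by $e^{\langle\lambda,W_k\rangle}$. Under the tilted law, $W_k$ has mean $\lambda+o(1)$ and bounded covariance, so $|W_k-\lambda|\le C$ with probability at least $1/2$. By \eqref{mgf},
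\[
\bP(|W_k-\lambda|\le C)\ge\tfrac12\exp\big(-\tfrac12|\lambda|^2-C|\lambda|-o(1)\big)=j_k^{-|y|^2-o(1)}.
\]
The sum over $k$ diverges, so $y$ is almost surely a limit point. It remains to let $y$ run through a countable dense subset of the ball.
\end{proof}

\section{Proofs of Main Results}

For $\x\in\Gamma^{(k)}$, $0\le k\le m$, let $\chi_n(\x)$ be the sum of $p_n(\mathbf y)$ over all $\mathbf y\in\Gamma^{m-k}$ with $(\x,\mathbf y)\in\Gamma^{(m)}$. Then $1-\chi_n(\x)$ is the sum over those $\mathbf y$ which produce a coincidence. By \eqref{weights}, uniformly in $\x$,
\begin{equation}\label{chi}
\|(1-\chi_n(\x))_{n\in T_j}\|_v\le C\|v_j\|_\infty(1+\|v_j\|_1)^m\le K_j2^{-3j/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo1}]
Apply Proposition \ref{slln} with $k=m$ and $c_n(\x)=p_n(\x)$. Its hypotheses follow from \eqref{weights} and from the case $k=0$ of \eqref{chi}.

For the remark after the theorem, fix a pattern of coincidences with $k<m$ distinct sites, and let $g$ be the corresponding kernel of $k$ variables. After division by $n^m$, these terms contribute at most $\|p_n\|_\infty\sum_{\x\in\Gamma^{(k)}}p_n(\x)|g(\xi_\x)|$. This tends to zero by \eqref{weights} and Proposition \ref{slln}(a).
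\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
Sufficiency and the bound are Proposition \ref{upper}. Assume now \eqref{blil}.

\emph{Step 1: blocks of new sites.} Call $j\in14\N$ good if
\[
|A_j|\le24\cdot2^j,\qquad|A_{j-14}|\le24\cdot2^{j-14},\qquad\|p_{n_j}\|_2^2\le24\cdot2^{-j}.
\]
By \eqref{mom} and Markov's inequality, each $j\in14\N$ is good with probability at least $2/3$.

Let $j$ be good and $n=n_j$. By the Cauchy--Schwarz inequality, $A_{j-14}$ has $p_n$-mass at most $1/4$. The sites with $p_n(x)<2^{-j}/96$ also have mass at most $1/4$. The remaining sites have mass at least $1/2$, so there are at least $2^j/96$ of them. Among these we choose disjoint sets $B_1,\dots,B_m$ of size $M_j:=\lfloor2^j/(96m)\rfloor$. On these sets, $a_n\ge c2^{-j/2}$ for an absolute constant $c>0$.

\emph{Step 2: comparison with independent observations.} For a kernel $g$ of $m$ variables, let $\Delta_kg$ be the result of applying $\delta_{z_i}-\delta_{z_i'}$ to the $i$-th variable, for $i=1,\dots,k$. Then $\tilde h:=\Delta_mh$ is a symmetric kernel on $(\Sigma^2)^m$. It changes sign when any $z_i$ is exchanged with $z_i'$.

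Let $\xi'$ be an independent scenery and $\eta(x):=(\xi(x),\xi'(x))$. Let $\rho_i$ be the operation of replacing $\xi$ by $\xi'$ on $B_i$. Put $Y_j:=U_{n_j}(h)/V_{n_j}^{m/2}$. For good $j$,
\[
W_j:=\prod_{i=1}^m(1-\rho_i)\,Y_j=m!\sum_{\x\in B_1\times\dots\times B_m}a_{n_j}(\x)\tilde h(\eta_\x),
\]
because only tuples meeting every $B_i$ survive.

Fix the walk and let $\mathcal F_j:=\sigma(\xi(x):x\in A_j)$. The variable $W_j$ is independent of $\mathcal F_{j-14}$. It is a signed sum of $2^m$ variables, each with the same law as $Y_j$ given $\mathcal F_{j-14}$. Thus
\[
\bP(|W_j|>2^ms)\le2^m\,\bP(|Y_j|>s\mid\mathcal F_{j-14}),\qquad s>0.
\]
For almost every walk there is $M$ such that, with positive $\bP$-probability, $|Y_j|\le M(\log j)^{m/2}$ for all $j\in14\N$. Since $Y_j$ is $\mathcal F_j$-measurable, L\'evy's conditional Borel--Cantelli lemma gives
\[
\sum_{j\text{ good}}\bP\big(|W_j|>2^mM(\log j)^{m/2}\big)<\infty .
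\]

The contraction principle \cite[Theorem 4.4]{LT} states that $P(|\sum\alpha_iy_i|>s)\le2P(|\sum y_i|>s)$ for independent symmetric $y_i$ and $|\alpha_i|\le1$. Applied in each of the $m$ coordinates, it removes the weights from $W_j$. So let $\eta^k_i$ be iid with law $\mu^2$, and put
\[
\Phi_N:=\sum_{i_1,\dots,i_m\le N}\tilde h(\eta^1_{i_1},\dots,\eta^m_{i_m}),\qquad\delta_j(M):=P\big(|\Phi_{M_j}|>M(2^j\log j)^{m/2}\big).
\]
Then almost surely $\sum_{j\text{ good}}\delta_j(M)<\infty$ for some $M$. Hence there is a deterministic $M$ for which the event $\{\sum_{j\text{ good}}\delta_j(M)\le M\}$ has probability at least $2/3$. Integrating over this event gives $\frac13\sum_{j\in14\N}\delta_j(M)\le M$. Another application of the contraction principle, with coefficients $0$ and $1$, yields for some $M'$
\begin{equation}\label{series}
\sum_jP\big(|\Phi_{2^j}|>M'(2^j\log j)^{m/2}\big)<\infty .
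\end{equation}

We now use two results of \cite{AL} on symmetric kernels. First, if \eqref{series} holds with independent signs $\epsilon^1_{i_1}\cdots\epsilon^m_{i_m}$ inserted in $\Phi$, then $\int\min(\tilde h^2,u)=O((\LL u)^{m-1})$, so $\tilde h$ is integrable (Lemma 7 there). Second, if $\tilde h$ is canonical and \eqref{series} holds, then $D(\tilde h)<\infty$ (Corollaries 1 and 3 and Theorem 1 there). By antisymmetry, the signs do not change the law of $\Phi$, and $\tilde h$ is canonical as soon as it is integrable. So $D(\tilde h)<\infty$.

Put $g(\z):=\int\tilde h(\z,\z')\,d\mu^m(\z')$. This kernel is symmetric and canonical. Using test functions of $\z$ alone, we get $D(g)\le D(\tilde h)<\infty$. For fixed $\z'$, the difference $\tilde h(\cdot,\z')-h$ is a sum of functions of fewer than $m$ variables. Therefore $\Delta_mg=\Delta_mh$ almost everywhere.

\emph{Step 3: $h=g$ almost everywhere.} By Proposition \ref{upper}, $f:=h-g$ also satisfies \eqref{blil}. Suppose that $f\ne0$, and let $k\ge0$ be maximal with $F:=\Delta_kf\ne0$. Then $k<m$. By maximality and symmetry, $F$ is almost everywhere a function of the pairs $(z_i,z_i')$, $i\le k$, alone.

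With positive probability there are infinitely many good $j$. Fix a typical walk with this property, and let $n=n_j$ with $j$ good and large. By \eqref{blil}, $n^{-m}U_n(f)$ is of order at most $(2^{-j}\log j)^{m/2}$ in $\bP$-probability. For symmetric kernels, a $U$-statistic $U$ and its decoupled version $\hat U$ satisfy $P(|\hat U|>Cs)\le CP(|U|>s)$, see \cite[Theorem 3.4.1]{dG}. So the same bound in probability holds for $\sum_{\x\in\Gamma^{(m)}}p_n(\x)f(\hat\xi_\x)$. Resample $\xi^i$ on $B_i$ for $i\le k$ and take differences as in Step 2. We obtain the same bound for
\[
\Psi_j:=\sum_{\x\in B_1\times\dots\times B_k}p_n(\x)\chi_n(\x)F(\eta_\x).
\]

By \eqref{chi}, the weights in $\Psi_j$ are at least $\frac12(2^{-j}/96)^k$. The average of $\min(F(\eta_\x)^2,1)$ over $\x$ lies in $[0,1]$ and has a fixed mean $\kappa>0$. So it is at least $\kappa/2$ with probability at least $\kappa/2$. By antisymmetry, independent signs can be inserted in each coordinate of $\Psi_j$. The Khinchin and Paley--Zygmund inequalities then give $\bP(|\Psi_j|\ge c'2^{-jk/2})\ge c'$, with $c'>0$ independent of $j$. As $k<m$, this is a contradiction.
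\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
The Hoeffding decomposition gives
\[
\frac{U_n(h)}{n^{m-d}V_n^{d/2}}=\sum_{k=d}^m\binom mk\|p_n\|_2^{-d}\sum_{\x\in\Gamma^{(k)}}p_n(\x)\chi_n(\x)h_k(\xi_\x).
\]
On $T_j$ we have $\|p_n\|_2^{-d}\le K_j2^{jd/2}$. For $k>d$, the exponent $p=2k/(2k-d)$ lies in $(1,2)$ and $k/p-k=-d/2$. So Proposition \ref{slln}(b), with $c_n(\x)=K_jp_n(\x)\chi_n(\x)$, shows that the $k$-th term tends to zero almost surely. In the term $k=d$ we replace $\chi_n$ by $1$. By \eqref{max12} and \eqref{chi}, the maximal error over $T_j$ has conditional second moment at most $K_j2^{-3j/2}$. Hence, almost surely,
\begin{equation}\label{red}
\frac{U_n(h)}{\binom md n^{m-d}}=U_n(h_d)+o(V_n^{d/2}).
\end{equation}

Let $\varepsilon>0$. Conditioning $h_d$ on a sufficiently fine finite partition of $\Sigma$, we obtain a symmetric canonical kernel
\[
g=\sum_{i_1,\dots,i_d\le s}\alpha_{i_1\dots i_d}\,f_{i_1}\otimes\dots\otimes f_{i_d}
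\]
with $\|h_d-g\|_2\le\varepsilon$, where the $f_i$ are bounded, centered and orthonormal. By Proposition \ref{upper},
\begin{equation}\label{approx}
\limsup_n\frac{|U_n(h_d)-U_n(g)|}{(V_n\LL r_n)^{d/2}}\le C\varepsilon .
\end{equation}

Let $\Pi(y):=\sum\alpha_{i_1\dots i_d}y_{i_1}\cdots y_{i_d}$. In $U_n(g)/V_n^{d/2}$, remove the restriction to distinct sites by inclusion and exclusion. A block of $b\ge2$ coinciding sites produces a bounded factor, since $\sum_xa_n(x)^b\le1$. With $Z_n$ as in Proposition \ref{ball}, it follows that
\begin{equation}\label{poly}
\frac{U_n(g)}{(2V_n\LL r_n)^{d/2}}=\Pi(Z_n)+o(1).
\end{equation}
This sequence is bounded. Its limit set is the image of the unit ball under $\Pi$, which is $\mathcal C(g)$.

The sets $\mathcal C(g)$ and $\mathcal C(h_d)$ are within Hausdorff distance $\varepsilon$. Moreover, $\mathcal C(h_d)$ is compact, because $f\mapsto\langle h_d,f^{\otimes d}\rangle$ is a uniform limit of weakly continuous functions on the unit ball. Letting $\varepsilon\to0$ along a sequence proves the theorem.
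\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We have
\[
\big|\mathcal U_n-\tfrac12U_n(h)\big|\le V_n\sum_xa_n(x)^2\,|h(\xi(x),\xi(x))| .
\]
By \eqref{weights} with $s=4$, Proposition \ref{slln}(a) applies to $c_n=a_n^2$. So the right side is $O(V_n)$ almost surely. Since $V_n\le n^2$, this is negligible in both normalizations. Now use Theorem \ref{theo3} with $d=1$ and with $d=2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Since $V_n\LL r_n=O(b_n^2)$, the relations \eqref{red}, \eqref{approx} and \eqref{poly} reduce the claim to
\[
\limsup_n\Pi(Z_n')=\max_{|y|\le1}\Pi(y),\qquad Z_n':=b_n^{-1}\sum_{i\le n}f(\xi(S_i)),
\]
where $f=(f_1,\dots,f_s)$. Apply the hypothesis to $\langle y,f\rangle$ for a countable dense set of unit vectors $y$. It shows that almost surely $(Z_n')$ is bounded, and that its limit set lies in the unit ball and contains the unit sphere. The limit set also contains $0$, because $\bE|Z_n'|^2=sV_n/b_n^2\to0$. The homogeneous polynomial $\Pi$ attains its maximum over the ball on the sphere or at $0$, and the claim follows.
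\end{proof}

\end{document}
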